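# Tracking a Small Community on Evolving Graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

In the evolving stochastic block model of Anagnostopoulos, Łącki, Lattanzi, Leonardi and Mahdian, nodes keep changing their communities, and an algorithm follows them through rate-limited requests for neighbor lists. The process never stops, so arbitrarily unlikely events eventually occur. This has been treated as a hazard, to be removed by restarting the algorithm. We ask whether it is also a resource: how small can a community be, if we want to know its members almost all the time?

We show that the answer is of order $\ln^2 n$, even at query rates for which every polynomial time horizon requires a community of size $n^{1-o(1)}$. For a clique in a background of density $q$, with $n^\delta$ queries per $n$ steps and $0<\delta<1$, there is a sharp threshold at size $(1-\delta^2)\ln^2 n/(2\ln(1/q))$. Above it, after a warm-up whose exponent we also determine, the community can be reported exactly at almost every step. Below it, no algorithm does asymptotically better than reporting the empty set, however long it runs. For communities of any constant density we determine the order of the threshold, and its sharp constant when the number of queries is $n^{o(1)}$. All lower bounds are unconditional.

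## 1 Introduction

Anagnostopoulos et al. [1] introduced a stochastic block model in which each of $n$ nodes redraws its cluster and its edges about once every $n$ steps. An algorithm sees the graph only by querying neighbor lists. For constant positive edge probabilities, their guarantees require clusters of linear size. To run indefinitely, they analyze an algorithm for $n^2$ steps and then replace it with a fresh copy [1, Lemma 1].

We study a single small community hidden in a dense background, and ask what is lost by restarting. Suppose that the community is so small that the algorithm typically queries none of its members during their lifetimes. Once in a very long while, it will query many of them by accident. Their neighbor lists then reveal the whole community, including newcomers, who can be queried in turn. The knowledge is passed on until the community nearly dies out.

There is therefore a race between two rare events, discovery and extinction. A community of expected size $m$ becomes empty roughly once every $e^m$ steps. We compute the waiting time for discovery, and prove that this race determines what any algorithm can achieve.

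### 1.1 Our Contributions

Let the community have edge density $p$, and let all other pairs have density $q<p$. The algorithm may issue $Q=n^{\delta+o(1)}$ queries per $n$ steps.

We first describe the case $p=1$. Put
$$m^*=\frac{1-\delta^2}{2\ln(1/q)}\,\ln^2 n .$$
For $\delta<1$, the outcome at time $t$ is decided by $\min\{m,\ln t\}$. If this quantity is at least $(1+\epsilon)m^*$, our algorithm reports the community exactly with high probability (Theorem 6). If it is at most $(1-\epsilon)m^*$, every algorithm misclassifies at least $(1-o(1))m$ nodes (Theorem 7). Thus $m^*$ is both the smallest trackable size and the logarithm of the shortest warm-up.

For $p<1$ and $\delta=0$ we obtain an equally sharp threshold, with a constant given in Section 5. For $p<1$ and $0<\delta<1$, the threshold has order $(1-\delta^2)\ln^2 n$, and our bounds differ by a factor depending only on $p$ and $q$. We do not determine the constant in this last case.

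Restarting is very costly. Within polynomially many steps, no algorithm can track a community of size between $\ln^2 n$ and $n^{1-\delta-\epsilon}$ (Theorem 8).

Finally, the algorithm for $\delta=0$ uses polylogarithmic amortized time per step, and it can be run under any larger budget. For $q=1/2$ it tracks a clique of expected size $0.73\ln^2 n$, far below the $\sqrt n$ barrier of the static problem. This does not conflict with the planted clique conjecture, because the warm-up lasts $n^{\Theta(\log n)}$ steps.

## 2 Related Work

The closest work is [1], whose dynamics and queries we use. It builds on the evolving-graph framework of [2]. Other dynamic block models, such as that of Ghasemian et al. [7], concern large communities observed through complete snapshots. Basu et al. [4] study noisy neighborhood queries in a static model with two balanced communities.

For a static planted clique, known polynomial-time algorithms require size of order $\sqrt n$ [3, 12]. Rácz and Schiffer [14] showed that detecting a clique of size $m$ takes about $n^2/m^2$ adaptive edge queries; see [9, 10, 13] for related results. The question in that line of work is how many queries make success likely. We need the exponent of the success probability when the budget is far too small. Searching for cliques in unplanted graphs with edge queries is studied in [6, 15], and [15] also estimates small success probabilities. We know of no earlier threshold arising from the balance between discovery and extinction.

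Several of our tools are borrowed. Scoring nodes by their appearances in neighbor lists is used in [1, Lemma 2]. Our search combines greedy clique growing [8] with the folklore method of guessing logarithmically many clique vertices. Lemma 9 uses the counting method of Kleitman and Winston [11]. The function $\psi$ below has the form of the strong converse exponent of Dueck and Körner [5].

## 3 Model

We use the model of [1] with two clusters, the *community* and the background. At step $0$, each node is independently a *member* of the community with probability $\alpha=m/n$. Two members are adjacent with probability $p$, and any other pair with probability $q$, independently. We write $C^t$ for the community at step $t$, and $\ell=\ln n$.

**Evolution model:** In each step, each node is independently reassigned with probability $1/n$. It then redraws its membership and all its edges by the rule above.

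A *life* of a node is a maximal interval of steps that starts at step $0$ or at a reassignment and contains no later reassignment. Given all reassignment times, the lives have independent labels (member or not). Given also the labels, overlapping pairs of lives carry independent edge indicators. In particular, the process is stationary.

**Query model:** A query returns the current neighbor list of a chosen node. At most $Q$ queries are allowed in any $n$ consecutive steps, so the rate $\beta$ of [1] is $Q/n$. After each step the algorithm reports a set $\hat C^t$.

The algorithm *succeeds* at time $t=t(n)$ if $\Pr(\hat C^t=C^t)\to1$. It *fails* at time $t$ if, for every fixed $\gamma>0$,
$$\Pr\big(|\hat C^t\triangle C^t|\le(1-\gamma)m\big)\to0 .$$
The distance used in [1] is twice $|\hat C^t\triangle C^t|$ whenever the latter is at most $n/2$. "With high probability" means with probability $1-o(1)$.

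**Assumption 1.** *The probabilities $0<q<p\le1$ are constants, $\ell^7\le Q\le n$, and $\ln Q/\ell\to\delta\in[0,1]$.*

Unless stated otherwise, $m=\mu\ell^2$ for a constant $\mu>0$.

**Discussion:** Algorithms know the parameters. The lower bounds allow unlimited computation and memory, and they are informative when $\delta<1$. We have not optimized the exponent $7$.

## 4 Algorithms and Main Results

Let $D(r\|q)$ be the relative entropy between Bernoulli distributions. Put $D=D(p\|q)$ and $D_\infty=\ln(p/q)\ge D$. Define
$$\psi(x)=\min_{0\le r\le1}\Big\{xD(r\|p)+\big(1-xD(r\|q)\big)_+\Big\},$$
where only $r=1$ is allowed if $p=1$. Our two constants are
$$\kappa_+=\int_0^{(1-\delta)/D}\psi(x)\,dx,\qquad 
\kappa_-=\begin{cases}\kappa_+&\text{if }\delta=0,\\[2pt] \dfrac{1-\delta^2}{2D_\infty}&\text{if }\delta>0.\end{cases}$$
Taking $r=p$ gives $\psi(x)\le(1-xD)_+$, with equality if $p=1$. Hence $\kappa_+\le(1-\delta^2)/(2D)$, and $\kappa_-=\kappa_+$ whenever $p=1$ or $\delta=0$.

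We also need a discrete version of $\psi$. Let $c_0=\ell$ and $w_0=0$. For $i\ge1$ let
$$c_i=\min_{w\in\{0,\dots,i\}}\Big\{iD(w/i\,\|\,p)+\big(\ell-iD(w/i\,\|\,q)\big)_+\Big\},$$
and let $w_i$ be a minimizer. By uniform continuity, $c_i=\ell\psi(i/\ell)+o(\ell)$ uniformly for $i=O(\ell)$. Therefore
$$\sum_{i<J}c_i=\ell^2\int_0^x\psi+o(\ell^2)\qquad\text{whenever }J/\ell\to x.\tag{1}$$

We use Hoeffding's inequality and two standard binomial estimates. First,
$$\frac{e^{-iD(w/i\|r)}}{i+1}\le\Pr(\mathrm{Bin}(i,r)=w)\le e^{-iD(w/i\|r)},\tag{2}$$
and the upper bound also holds for the upper tail when $w\ge ri$. Second, a binomial variable with mean $\lambda$ is at most $x<\lambda$, or at least $x>\lambda$, with probability at most
$$e^{-\lambda}(e\lambda/x)^x.\tag{3}$$

The following lemma provides repeated chances for both discovery and extinction.

**Lemma 1.** *Let $g=\lceil2n\ell\rceil$ and $u'\ge u+g$. Conditionally on everything up to step $u$, each labeled graph occurs at step $u'$ with at least half of its stationary probability.*

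*Proof.* With probability at least $1-ne^{-2\ell}\ge1/2$, every node is reassigned in $(u,u']$. This event depends only on the reassignment times, and on it all labels and edges at step $u'$ are freshly drawn. ∎

### 4.1 Keeping the Community

We first show that a known community can be followed for $e^{(1-o(1))m}$ steps. Put
$$R=\lfloor n/\ell^3\rfloor,\qquad s=\lceil\ell^2/\sqrt{\ln\ell}\,\rceil,\qquad M=\lfloor\ell^3\rfloor,\qquad\xi=(p-q)/4 .$$
Note that $s=o(m)$. Divide time into *rounds* of $R$ steps. In a given round, a node is an *insider* if it is a member at the start of the round and throughout it. It is an *outsider* if it is a member at none of these times, and a *mover* otherwise. Different nodes have independent types. A node is an insider with probability $(1-o(1))\alpha$, and a mover with probability at most $2\alpha/\ell^3$.

A *probe set* $A$ is a set of distinct nodes, each paired with a step of the round. The *score* of $v$ is the number of pairs $(u,\tau)\in A$ such that $v$ is adjacent to $u$ at step $\tau$. Let $\Gamma(A)$ be the set of nodes with score at least $(p+q)|A|/2$. We regard a queried set of nodes as a probe set in the obvious way.

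A set is *valid* if its size lies in $[s,M]$. A round is *regular* if:

1. the number of insiders lies in $[2s,M/2]$;
2. there are at most $s/100$ movers;
3. for every valid probe set $A$, at most $s/100$ nodes are *deviant*, meaning that their score differs by more than $\xi|A|$ from its expectation given all lives and labels.

**Lemma 2.** *A round is irregular with probability at most $e^{-m+o(\ell^2)}$.*

*Proof.* By (3), there are fewer than $2s$ insiders with probability at most $e^{-m+o(\ell^2)}$, since $s\ln(m/s)=o(\ell^2)$. There are more than $M/2$ with probability $e^{-\omega(\ell^2)}$. The expected number of movers is $o(1)$, so the second condition fails with probability at most $(100e/s)^{s/100}=e^{-\omega(\ell^2)}$.

For the third condition, fix the lives and labels, a probe set of size $a\in[s,M]$, and a set $B$ of $b=\lfloor s/200\rfloor$ nodes. The total score of $B$ is a sum of at most $ab$ edge indicators. Each unordered pair of nodes contributes at most two of them, and different pairs are independent. By Hoeffding's inequality, the total deviates from its mean by $\xi ab$ or more with probability at most $2e^{-\xi^2ab}$.

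If the third condition fails, then $b$ nodes deviate in the same direction, so such a deviation occurs for some probe set and some $B$. For each $a$ there are at most $n^{3a}$ choices, and $\sum_{a\ge s}2n^{3a}e^{-\xi^2ab}=e^{-\omega(\ell^2)}$. ∎

Call a set *locked* if it is valid and at most $s/50$ of its nodes are currently outside the community.

**Lemma 3.** *Consider a regular round that ends with community $C'$, and a valid probe set $A$.*

1. *If $\Gamma(A)$ is valid, it is locked at the end of the round.*
2. *If at least $0.9|A|$ nodes of $A$ are insiders, then $\Gamma(A)$ is valid and $|\Gamma(A)\triangle C'|\le s/50$. This applies whenever the nodes of $A$ form a locked set at the start of the round.*

*Proof.* An outsider has expected score at most $q|A|$, so it belongs to $\Gamma(A)$ only if it is deviant. Every node of $\Gamma(A)\setminus C'$ is thus deviant or a mover, which proves the first claim.

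Under the second hypothesis, an insider has expected score at least $(q+0.9(p-q))|A|-1$, so it belongs to $\Gamma(A)$ unless it is deviant. Hence $\Gamma(A)\triangle C'$ contains only deviant nodes and movers, and $2s-s/100\le|\Gamma(A)|\le M/2+s/50$. Finally, a set that is locked at the start contains at most $s/50+s/100$ non-insiders. ∎

In a typical round, the small remaining error disappears.

**Lemma 4.** *Fix a round, and let $C$ be the community at its start. With high probability, the community equals $C$ until the end of the next round, and the following holds for all $S$ with $|S\triangle C|\le s/50$ simultaneously. If $S$ is queried during the round in increasing order of node names, then $\Gamma(S)=C$.*

*Proof.* With high probability $|C|=(1+o(1))m$, no member is reassigned and no node joins during the two rounds, and no node has more than $\ell$ lives in them. Indeed, the expected number of reassignments involving the community is $O(m/\ell^3)$, and the last claim follows from (3). Fix such lives and labels.

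For a node $v$, let $\varphi$ be a nondecreasing map from $C\setminus\{v\}$ to the lives of $v$ in the round. Let $X_{v,\varphi}$ count the $u\in C\setminus\{v\}$ that are adjacent to the life $\varphi(u)$. This is a binomial variable with success probability $p$ if $v\in C$, and $q$ otherwise. There are at most $n(2m+1)^\ell=e^{o(m)}$ pairs $(v,\varphi)$. By Hoeffding's inequality, with high probability all the $X_{v,\varphi}$ are within $\xi m$ of their means.

When $S$ is queried in increasing order, the score of $v$ is within $s/50=o(m)$ of some $X_{v,\varphi}$. The threshold defining $\Gamma(S)$ is $(1+o(1))(p+q)m/2$, so every node is classified correctly. ∎

### 4.2 Finding the Community

The algorithm tries to guess members one at a time. The next lemma shows that, after $i$ correct guesses, another one has probability roughly $e^{-c_i}$ or more. Guessing stops when the remaining candidates are few enough to be queried.

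Given $\epsilon>0$, put $\eta=\epsilon D/3$ and $J=\lceil(1-\delta+\eta)\ell/D\rceil$. Choose a constant $p'\in(q,p)$ such that
$$(1-\delta+\eta)\,D(p'\|q)/D\ge1-\delta+\eta/2 .$$
Fix disjoint sets $V_1,\dots,V_J$ of $n'=\lfloor n/\ell^3\rfloor$ nodes each, and let $V_0$ contain the remaining $(1-o(1))n$ nodes.

The algorithm maintains a set $S$, initially empty, and always reports it. In each round it does the following.

1. **Guess.** For $i=0,\dots,J-1$, choose $u_{i+1}$ uniformly among the nodes of $V_{i+1}$ that appear in exactly $w_i$ of the lists of $u_1,\dots,u_i$, and query it. If there is no such node, use any node of $V_{i+1}$.
2. **Collect.** The *pool* consists of the nodes of $V_0$ that appear in at least $p'J$ of these $J$ lists. Query it if its size is at most $Q/(6\ell^3)$.
3. **Follow.** Query $S$ in increasing order.
4. **Update.** At the end of the round, replace $S$ by $\Gamma(S)$ if both sets are valid. Otherwise, search the $s$-subsets $A$ of the queried pool for one with $\Gamma(A)$ valid, and set $S=\Gamma(A)$. If $\delta=0$, try only one such subset. If none is found, set $S=\emptyset$.

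Queries are issued only at multiples of $\lceil n/Q\rceil$, and the guesses use the first $J$ such steps of the round. A round has at least $Q/(3\ell^3)$ such steps, which suffices because $Q\ge\ell^7$.

A round is *lucky* if the pool is queried and contains at least $s$ insiders. For $\delta=0$ we also require that it contain only insiders. Luck does not depend on $S$.

**Lemma 5.** *A round started from the stationary distribution is lucky with probability at least $\exp(-(\kappa_++\epsilon/3+o(1))\ell^2)$.*

*Proof.* Let $E_i$ be the event that $u_1,\dots,u_i$ are insiders. These nodes and the event $E_i$ are determined by the algorithm's coins and by the process restricted to $V_1\cup\dots\cup V_i$. Condition on this information and suppose that $E_i$ holds. The nodes of $V_{i+1}$ are still independent. An insider appears in $\mathrm{Bin}(i,p)$ of the lists, and an outsider in $\mathrm{Bin}(i,q)$ of them.

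Consider the event that one node of $V_{i+1}$ is an insider appearing in $w_i$ lists, all other nodes of $V_{i+1}$ are outsiders, and the insider is chosen. Applying Jensen's inequality to the number of competing outsiders, and then (2), gives
$$\Pr(E_{i+1}\mid E_i)\ge\frac{n'\alpha}{2}(1-2\alpha)^{n'}\,\frac{\Pr(\mathrm{Bin}(i,p)=w_i)}{1+n\Pr(\mathrm{Bin}(i,q)=w_i)}\ge\ell^{-3}e^{-c_i}.$$
Here we used $n'\alpha=\Theta(1/\ell)$. By (1) and $\psi\le1$,
$$\Pr(E_J)\ge\exp\big(-(\kappa_++\eta/D+o(1))\ell^2\big).$$

Given $E_J$, the nodes of $V_0$ are again independent. The number of insiders in the pool is binomial with mean $(1-o(1))m$, so it exceeds $s$ with high probability. The expected number of movers is $o(1)$. The expected number of outsiders in the pool is at most $ne^{-JD(p'\|q)}\le n^{\delta-\eta/2}$. Thus the expected size of the pool is $o(Q/\ell^3)$, and for $\delta=0$ its expected number of non-insiders is $o(1)$. Markov's inequality completes the proof. ∎

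**Theorem 6.** *Suppose that Assumption 1 holds, and fix $\epsilon>0$. The algorithm succeeds at every time $t=t(n)$ such that*
$$\min\{m,\ln t\}\ge(\kappa_++\epsilon)\ln^2n .$$
*Furthermore, for $Q=\lceil\ell^7\rceil$ it uses polylogarithmic amortized time per step and $n\,\mathrm{polylog}(n)$ memory.*

*Proof.* Let $T=\lceil\exp((\kappa_++\epsilon/2)\ell^2)\rceil\le t$. By Lemma 2, all rounds in $[t-T,t]$ are regular, except with probability $Te^{-m+o(\ell^2)}=o(1)$.

The first half of this interval contains $\Omega(T/g)$ rounds separated by gaps of at least $g$ steps. By Lemmas 1 and 5, each is lucky with probability at least $\exp(-(\kappa_++\epsilon/3+o(1))\ell^2)$, conditionally on the earlier ones. With high probability one of them is lucky.

By Lemma 3, $S$ is locked at the end of that round. By induction with the same lemma, after every later round in the interval it is locked and within distance $s/50$ of the community. Now apply Lemma 4 to the last round completed by time $t$.

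For $Q=\lceil\ell^7\rceil$ we have $\delta=0$. A round then processes polylogarithmically many lists and computes at most two sets $\Gamma(\cdot)$. This takes $n\,\mathrm{polylog}(n)$ time and memory per $R$ steps. ∎

### 4.3 Lower Bound

**Theorem 7.** *Suppose that Assumption 1 holds, and fix $\epsilon>0$. Every algorithm fails at every time $t=t(n)\ge1$ such that*
$$\min\{m,\ln t\}\le(\kappa_--\epsilon)\ln^2n .$$

**Theorem 8.** *Suppose that Assumption 1 holds, and let $m$ be any size with $\ell^2\le m\le n^{1-\delta-\epsilon}$, for a fixed $\epsilon>0$. Every algorithm fails at every time $t\le\exp(\epsilon^2\ell^2/(5D_\infty))$.*

By stationarity, in the setting of Theorem 8 an algorithm that is restarted with a polynomial period fails at all times.

We derive both theorems from a *static game*. It is played on a fixed random graph with $N$ vertices, where $n\le N\le n^{1+o(1)}$, drawn with the same parameters $\alpha,p,q$. A player makes at most $K\le n^{\delta+o(1)}$ adaptive neighbor-list queries. A queried member is a *hit*. Put
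$$j=\lfloor\ell/D\rfloor,$$
and let $\pi$ be the largest probability with which a player makes at least $j$ distinct hits. We may assume that the player is deterministic and never repeats a query.

To control adaptivity when $\delta>0$, we show that no set of $K$ vertices contains many cliques, however it is chosen.

**Lemma 9.** *Fix $\theta\in(0,1)$, and let $k=O(\ell)$. Let $X$ be the largest number of $k$-cliques contained in a set of at most $K$ vertices of $G(N,\theta)$. Then*
$$\mathbf E X\le\exp\Big(\frac{\delta^2\ell^2}{2\ln(1/\theta)}+o(\ell^2)\Big).$$

*Proof.* Put $\theta'=\theta+\ell^{-1/4}$. By Hoeffding's inequality for its number of edges, a given set of $x$ vertices induces minimum degree above $\theta'x$ with probability at most $e^{-x^2/\sqrt\ell}$. A union bound shows that, except with probability $e^{-\ell^3}$, no set of $x\ge\ell^2$ vertices does so. The exceptional event contributes at most $K^ke^{-\ell^3}\le1$ to $\mathbf EX$. Assume that it does not occur.

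Let $f(x)$ be the largest number of cliques with at most $k$ vertices, including the empty one, inside a set of at most $x$ vertices. For $x<\ell^2$ we have $f(x)\le f_0:=(\ell^2+1)^k$.

From a larger set, repeatedly delete a vertex of minimum degree until fewer than $\ell^2$ vertices remain. Every clique either survives or has a first deleted vertex. In the latter case, the rest of the clique lies among the at most $\theta'x$ neighbors which that vertex had when it was deleted. Hence $f(x)\le f_0+xf(\theta'x)$. Iterating,
$$\ln f(K)\le\ln f_0+\sum_{i\ge0:\,K\theta'^i\ge\ell^2}\ln(2K\theta'^i)\le\frac{\ln^2K}{2\ln(1/\theta')}+O(\ell\ln\ell).\qquad∎$$

**Lemma 10.** *The static game satisfies the following bounds.*

1. *If $m\le n^{1-\delta-\epsilon}$ with $0<\epsilon\le1$, then $\pi\le\exp(-\epsilon^2\ell^2/(4D_\infty)+o(\ell^2))$.*
2. *If $m=\mu\ell^2$, then $\pi\le\exp(-\kappa_-\ell^2+o(\ell^2))$.*

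*Proof.* For the first claim, and for the second when $\delta=0$, we also tell the player the label of each queried vertex. Every exposed pair then has an endpoint with a known label, so the unqueried labels are conditionally independent. After $i$ hits, an unqueried vertex adjacent to $d$ of them is a member with conditional probability at most $2\alpha\Lambda_i(d)$, where
$$\Lambda_i(d)=\Big(\frac pq\Big)^d\Big(\frac{1-p}{1-q}\Big)^{i-d}=e^{\,iD(d/i\|q)-iD(d/i\|p)}\le e^{iD_\infty}.\tag{4}$$
For $i=0$, the terms $iD(\cdot\|\cdot)$ are read as zero.

**First claim.** Let $j_0=\lfloor\epsilon\ell/(2D_\infty)\rfloor\le j$. Until $j_0$ hits have occurred, each query is a hit with conditional probability at most $2n^{-\delta-\epsilon/2}$. A union bound over the positions of the first $j_0$ hits gives $\pi\le(2Kn^{-\delta-\epsilon/2})^{j_0}$, as required.

**Second claim, $\delta=0$.** Let $v_0,\dots,v_{j-1}$ be the first $j$ hits, and let $d_i$ be the number of neighbors of $v_i$ among the earlier hits. Fix all the $d_i$ and the positions of the hits in the query sequence. There are at most $(Kj)^j$ choices.

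Call an index $i$ *rare* if $iD(d_i/i\|q)>\ell$. For each rare $i$, fix also the name of $v_i$ and the set of $d_i$ earlier indices to which it is adjacent. We claim that the resulting event has probability at most
$$\prod_{i\text{ rare}}\alpha\,p^{d_i}(1-p)^{i-d_i}\prod_{i\text{ not rare}}2\alpha\Lambda_i(d_i).\tag{5}$$

First condition on the named vertices being members. This costs a factor $\alpha$ for each, and it does not affect the posterior bound for unnamed vertices. Now expose the queries in order, and consider the position of hit $h$ on a history that is still consistent with the event. If $h$ is not rare, the queried vertex must be unnamed and adjacent to $d_h$ earlier hits. It is then a member with probability at most $2\alpha\Lambda_h(d_h)$. Whether or not $h$ is rare, the named vertices $v_i$ with $i>h$ have not yet been queried. So, given that the queried vertex is a member, its pairs with them are unexposed independent Bernoulli$(p)$ variables. Multiplying the conditional probabilities gives (5).

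Sum (5) over the names and adjacency sets. By (2), a rare index contributes at most $N\alpha e^{-iD(d_i/i\|p)}\le N\alpha e^{-c_i}$. By (4) and $\alpha=me^{-\ell}$, any other index contributes at most $2me^{-c_i}$. Consequently,
$$\pi\le(2KjN\alpha)^j\exp\Big(-\sum_{i<j}c_i\Big).$$
The first factor is $e^{o(\ell^2)}$, and (1) gives the claim.

**Second claim, $\delta>0$.** Put $\theta=q/p$. Keeping each edge independently with probability $p$ turns a graph with densities $(1,\theta)$ into one with densities $(p,q)$. A player can simulate this thinning, so it suffices to bound the probability of $j$ hits for densities $(1,\theta)$. Labels are not revealed in this part.

Fix $\rho\in(0,1)$, and put
$$k=\lfloor(1-\rho)\ell/D_\infty\rfloor\le j,\qquad\lambda=N\theta^k\ge n^\rho,\qquad\zeta=n^{-\rho/4}.$$
Except with probability $\exp(-n^{\Omega(1)})$, every $k$-set has at most $(1+\zeta)\lambda$ common neighbors. Indeed, by (3) we may assume that there are at most $\zeta\lambda/2$ members. The number of non-member common neighbors of a given set is dominated by $\mathrm{Bin}(N,\theta^k)$. It exceeds $(1+\zeta/2)\lambda$ with probability at most $e^{-\zeta^2\lambda/12}$, and there are at most $N^k$ sets.

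Fix a $k$-set $H$. Consider a transcript $\tau$ that ends as soon as all of $H$ has been queried, and let $z$ be the number of unqueried common neighbors of $H$. Let $\Pr_0$ denote probability when the player runs on $G(N,\theta)$. Summing over the labels of the unqueried vertices gives
$$\frac{\Pr(\tau,\text{ and its hits are exactly }H)}{\Pr_0(\tau)}
=\mathbf 1\{H\text{ is a clique}\}\;\alpha^k\theta^{-\binom k2}(1-\alpha)^{N-k}\Big(1+\frac{\alpha\theta^{-k}}{1-\alpha}\Big)^z .$$
If $z\le(1+\zeta)\lambda$, the product of the last two factors is at most
$$\exp\Big(\alpha k+\alpha N\,\frac{\zeta+\alpha}{1-\alpha}\Big)=1+o(1),$$
because $\alpha N=n^{o(1)}$.

Now sum over $\tau$ and over the possible sets $H$ of first $k$ hits. The sum of $\Pr_0(\tau)\mathbf 1\{H\text{ is a clique}\}$ is the expected number of $k$-cliques among the queried vertices under $\Pr_0$. By Lemma 9,
$$\pi\le e^{-n^{\Omega(1)}}+2\alpha^k\theta^{-k^2/2}\,\mathbf EX\le\exp\Big(-\frac{1-\rho^2-\delta^2}{2D_\infty}\,\ell^2+o(\ell^2)\Big).$$
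Since $\rho$ is arbitrary, the claim follows. ∎

It remains to rule out an algorithm that accumulates knowledge slowly over many generations of members. We show that every successful run contains a short stretch in which the static game is won from scratch. Put
$$W=n\lceil\ell^3\rceil,\qquad L=2jW,\qquad N=n+2L,\qquad K=(L+2W)Q/n+\lceil\ell^3\rceil .$$
These values of $N$ and $K$ are admissible in the static game.

**Lemma 11.** *Let $m$ be any size with $m/\ell\to\infty$, and let $1\le T\le e^{O(\ell^2)}$ satisfy $T\pi\to0$. Suppose that $t\le T$, or that with high probability the community is empty at some step of $[t-T,t]$. Then every algorithm fails at time $t$.*

*Proof.* After the algorithm reports $\hat C^t$, let it query a uniformly random subset of $\hat C^t$ of size $\min\{|\hat C^t|,\lceil\ell^3\rceil\}$, still in step $t$, and then stop. With high probability $|C^t|=(1+o(1))m$. If also $|\hat C^t\triangle C^t|\le(1-\gamma)m$, then $|\hat C^t|\le3m$ and $|\hat C^t\cap C^t|\ge\gamma m/2$. The number of members in the sample is then hypergeometric with mean $\omega(\ell)$, so it is at least $j$ with high probability. It therefore suffices to show that $j$ distinct members are queried in step $t$ with probability $o(1)$.

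Let $I$ be the set of steps in $[\max\{0,t-T\},t]$. We condition on reassignment times for which every life meeting $I$ lasts at most $W$ steps, and at most $N$ lives meet $[u,u+L]$ for each $u\in I$. This excludes probability at most
$$n(T+2W+1)e^{-\ell^3}+(T+1)e^{-L/3}=o(1).$$

Call a step $u\in I$ *fresh* if

- (a) $C^u=\emptyset$, or
- (b) no member is queried in steps $u-W,\dots,u-1$.

Step $0$ satisfies (b), so by hypothesis $I$ contains a fresh step with high probability. Let $B_u$ be the event that $u$ is fresh and at least $j$ distinct member lives are queried in $[u,u+L]$.

**We claim that $\Pr(B_u)\le2\pi$.** We treat the two kinds of freshness separately. For (a), let $\mathcal V$ be the set of lives that begin in $(u,u+L]$. For (b), let $\mathcal V$ be the set of lives that meet $[u,u+L]$.

Construct a modified process by redrawing, as independent Bernoulli$(q)$ variables, all edge indicators between a member life in $\mathcal V$ and a member life outside $\mathcal V$. In the modified process, the labels and edges inside $\mathcal V$ are independent of all other labels and edges. They can be read from an instance of the static game, ignoring surplus vertices and pairs of lives that do not overlap. A static player can generate everything else privately, and so simulate the algorithm up to step $u+L$. All lives in $\mathcal V$ begin after step $u-W$, so the simulation uses at most $K$ static queries. Hence the modified run queries $j$ members of $\mathcal V$ by step $u+L$ with probability at most $\pi$.

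Run the algorithm on both processes with the same coins. The runs agree until the original run exposes a redrawn pair. We check that this cannot happen by step $u+L$ if the original run has the relevant kind of freshness.

In case (a), a life outside $\mathcal V$ that is present during $(u,u+L]$ was already present at step $u$, so it is not a member. In case (b), up to step $u+L$ a life in $\mathcal V$ and a life outside it can coexist only during $[u-W,u-1]$. Exposing a redrawn pair in that interval requires querying a member, which (b) excludes.

In both cases, all member lives queried in $[u,u+L]$ belong to $\mathcal V$. This proves the claim.

Finally, suppose that $j$ distinct members are queried in step $t$, and let $u$ be the last fresh step in $I$. If $t\le u+L$, then $B_u$ holds. Otherwise, none of the steps $u+W,u+3W,\dots,u+(2j-1)W$ is fresh. A member is then queried in each of the intervals
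$$[u+2iW,\;u+(2i+1)W-1],\qquad0\le i<j .$$
These queries are more than $W$ steps apart, so they concern distinct lives, and again $B_u$ holds. The probability in question is thus at most $2(T+1)\pi+o(1)=o(1)$. ∎

*Proof of Theorem 7.* We may assume that $\epsilon\le\kappa_-$. Take $T=\exp((\kappa_--\epsilon/2)\ell^2)$, so that $T\pi\to0$ by Lemma 10. If $t\le T$, apply Lemma 11.

Otherwise $m\le(\kappa_--\epsilon)\ell^2$. Consider $\Omega(T/g)$ steps of $[t-T,t]$, spaced $g$ apart. By Lemma 1, the community is empty at each of them with probability at least $(1-\alpha)^n/2\ge e^{-m}/4$, conditionally on the earlier ones. Since $Te^{-m}/g\to\infty$, Lemma 11 applies again. ∎

*Proof of Theorem 8.* Apply Lemma 11 with $T=\exp(\epsilon^2\ell^2/(5D_\infty))$, using the first claim of Lemma 10. ∎

## 5 Evaluating the Threshold

The time scales above are superpolynomial, and we report no simulations. Instead we evaluate the sharp constant for $p<1$ and $\delta=0$.

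Write $a(r)=D(r\|p)$ and $b(r)=D(r\|q)$. The difference $b-a$ is linear, with slope
$$\sigma=\ln\frac{p(1-q)}{q(1-p)}>0 .$$
The expression minimized in $\psi(x)$ is the maximum of $xa(r)$, which increases on $[p,1]$, and $1-x(b(r)-a(r))$, which decreases on $[0,1]$. Let $x_0=1/b(1)$. For $x\le x_0$ the minimum is attained at $r=1$. For $x_0\le x\le1/D$ it is attained at the $r\in[p,1]$ with $xb(r)=1$. Therefore
$$\kappa_+=\frac{x_0+a(1)x_0^2}{2}+\int_p^1\frac{a(r)b'(r)}{b(r)^3}\,dr=\frac1{2D}-\frac\sigma2\int_p^1\frac{dr}{D(r\|q)^2},$$
where we integrated by parts and used $a'=b'-\sigma$.

The table summarizes Theorems 6 and 7.

| Community density | Queries per $n$ steps | Threshold divided by $\ln^2n$ |
|---|---|---|
| $p=1$ | $n^{\delta+o(1)}$, $0\le\delta<1$ | $\dfrac{1-\delta^2}{2\ln(1/q)}$ |
| $p<1$ | between $\ln^7n$ and $n^{o(1)}$ | $\dfrac1{2D}-\dfrac\sigma2\displaystyle\int_p^1\frac{dr}{D(r\Vert q)^2}$ |
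| $p<1$ | $n^{\delta+o(1)}$, $0<\delta<1$ | between $\dfrac{1-\delta^2}{2D_\infty}$ and $\dfrac{1-\delta^2}{2D}$ |

Two questions remain open. The first is the constant in the last row. The second is whether, with one query in every step, algorithms that use polynomial time per step can track communities of size $o(\ln^2n)$.
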